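\documentclass[conference,twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\pr}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\given}{\,\middle\vert\,}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\rcus}{\epsilon_{\mathrm{RCU}^*}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A One-Coin Proof of the RCU$^*$ Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The RCU$^*$ bound of Haim, Kochman and Erez is an upper bound on the average error probability of maximum-likelihood decoding with equiprobable messages, in which a tied competitor counts as half an error. We prove it by letting a single fair coin decide whether the decoder reads the codebook forwards or backwards. One truncated union bound is then the entire argument: ties are never counted, and no convexity inequality or symmetry of the ensemble is used. We also give a short derivation of the companion bound on the maximal error probability of linear codes, for channels that are additive over a finite field.
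\end{abstract}

\section{Introduction}

Suppose that a false codeword is exactly as likely as the transmitted one. How much should it contribute to a union bound? The random-coding union (RCU) bound of Polyanskiy et al.~\cite{PPV} charges a full error. Haim, Kochman and Erez~\cite[Theorem 1]{HKE13} showed that half an error is enough, and named the result the RCU$^*$ bound; see also~\cite{HKE18}. With two messages the reason is plain, since a coin settles the tie. With more messages, any number of words may be tied at once, and the chance of losing is not linear in that number.

Earlier proofs handle these multiple ties in one of two ways. In~\cite{HKE13}, a lottery is held among the tied words, and the probability of losing it is computed and then bounded. Elkayam and Feder~\cite{EF14,EF26} attach a continuous dither to every codeword; in~\cite{EF26} they obtain a bound that depends on the dither, and remove the dither by Jensen's inequality.

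Is either step needed? We show that the two-message argument works for any number of messages. The decoder tosses one coin, reads the codebook in the direction that the coin dictates, and keeps the first word of maximal likelihood. This rule is very unfair as a lottery: of three tied words, the middle one is never chosen. But it is fair to every \emph{pair} of words, and a union bound sees only pairs.

The proof appears in Section~\ref{sec:bound}, followed by a comparison with the earlier ones. Section~\ref{sec:linear} deduces the second theorem of~\cite{HKE13}, on deterministic decoding of linear codes over additive channels, with an explicit convention for rank-deficient generator matrices.

\section{Notation and Background}

Let $V(\yy|\xx)$ be the transition law of a channel over a block of length $n$. It need not be memoryless. We write sums over outputs; for general alphabets, $V(\cdot|\xx)$ are densities with respect to a common measure, and the sums are integrals.

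An \emph{ensemble} is any joint distribution of $M\geq2$ codewords $\XX_1,\ldots,\XX_M$, which need not be distinct. The message $m$ is uniform on $\{1,\ldots,M\}$ and independent of the codebook. The word $\XX=\XX_m$ is sent, $\YY$ is received, and the decoder, which knows the codebook, outputs $\hat m$. The average error probability is $\epsilon=\pr{\hat m\neq m}$.

The \emph{score} of a word $\xx$ is the information density
\begin{align}
i(\xx;\yy)=\log\frac{V(\yy|\xx)}{P_{\YY}(\yy)},
\end{align}
which may be $-\infty$. A maximum-likelihood (ML) decoder outputs a message whose word has maximal score, or equivalently maximal $V(\yy|\xx)$. For a given codebook, it is correct with probability
\begin{align}\label{eq:ML}
\frac1M\sum_{\yy}\max_j V(\yy|\xx_j),
\end{align}
whichever maximizer it selects.

Given the codebook, $m$ and $\YY$, draw a competitor $\bar m$ uniformly from the $M-1$ messages other than $m$, and put $\bar\XX=\XX_{\bar m}$. The bound is expressed through
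\begin{subequations}\label{eq:WZ}
\begin{align}
W&=\pr{i(\bar\XX;\YY)=i(\XX;\YY)\given\XX,\YY},\\
Z&=\pr{i(\bar\XX;\YY)<i(\XX;\YY)\given\XX,\YY}.
\end{align}
\end{subequations}
In~\cite{HKE13} it is stated for the following class.

\begin{definition}[Conditional symmetry]
A random conditionally-symmetric ensemble (RCSE) is one in which, for each index $j$, the law of $(\XX_j,\XX_k)$ is the same for all $k\neq j$.
\end{definition}

For an RCSE it makes no difference which competitor is drawn, so $W$ and $Z$ are the quantities used in~\cite{HKE13}.\footnote{When $M\geq3$, one may also fix the transmitted index. Let $Q_j$ be the law of $(\XX_j,\XX_k)$, $k\ne j$. Any two laws $Q_j,Q_{j'}$ are equal, since both are the transpose of $Q_k$ for a third index $k$. When $M=2$ the definition imposes no condition, and $\XX$ is understood as the word of a uniform message.} The proof below does not otherwise use this symmetry.

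\section{The Bound for General Ensembles}\label{sec:bound}

\subsection{Maximum-Likelihood Union Bound}

\begin{theorem}[RCU$^*$ bound]\label{thm:main}
For any channel and any ensemble with $M\geq2$ equiprobable messages, and in particular for any RCSE, every ML decoder satisfies $\epsilon\leq\rcus$, where
\begin{align}\label{eq:rcus}
\rcus\triangleq\EE\left[\min\left\{1,(M-1)\left(1-Z-\frac W2\right)\right\}\right].
\end{align}
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:ML}, we are free to choose the tie-breaking rule. Toss a fair coin, independent of everything else. Read the codebook forwards on heads and backwards on tails, and output the first message of maximal score.

Say that $j$ \emph{beats} $m$ if it has a higher score, or has the same score and is read earlier. Exactly one side of the coin puts $\bar m$ before $m$, so
\begin{align}\label{eq:pair}
\pr{\bar m\text{ beats }m\given\XX,\YY}=(1-Z-W)+\frac W2 .
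\end{align}
The decoder errs exactly when one of the other $M-1$ messages beats $m$. Since $\bar m$ is uniform among them, the union bound gives
\begin{align*}
\pr{\hat m\neq m\given\XX,\YY}\leq(M-1)\,\pr{\bar m\text{ beats }m\given\XX,\YY}.
\end{align*}
The left side is also at most $1$. Substitute~\eqref{eq:pair} and take expectations.
\end{IEEEproof}

\begin{remark}
Only the first sentence of the proof uses the fact that scores are ordered as likelihoods. For the one-coin decoder, the bound therefore holds with any decoding metric in place of $i$, with $W$ and $Z$ defined by that metric.
\end{remark}

\subsection{Relation to the Lottery Argument}

The proof in the arXiv version of~\cite{HKE13} separates the event $A$, that some competitor has a higher score, from the event $B$, that some competitor has an equal one.\footnote{Equation and remark numbers refer to that version. We have not checked the proofs in the proceedings version or in~\cite{HKE18}.} It introduces the number $\ell$ of tied competitors, for which the lottery is lost with probability $\ell/(\ell+1)$, bounds this loss, and applies a union bound to each of $A$ and $B$.

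The bound on the loss takes some care. Equation (18) there bounds the conditional error probability by $\pr{A}+\frac12\pr{B}$, under the same conditioning, and this is false in general. If all $M\geq3$ codewords coincide, it gives $1/2$, while the error probability is $1-1/M$. The next inequality, (19), is nonetheless correct, as one sees by using
\begin{align}\label{eq:linearize}
\frac{\ell}{\ell+1}\leq\frac{\ell}{2},\qquad \ell=0,1,2,\ldots
\end{align}
and writing $\ell$ as a sum of indicators. So repaired, the argument also extends to arbitrary ensembles; our contribution is the proof of Theorem~\ref{thm:main}, not its generality.

The closest precursor of our proof is~\cite[Remark 1]{HKE13}, which interprets the bound through fair pairwise contests that the true word must all win. Ties in those contests are settled independently, so the true word survives $\ell$ of them with probability $2^{-\ell}$. That process is not an ML decoder, and it is related to one through the comparison $2^{-\ell}\leq1/(\ell+1)$. When all contests share one coin, as above, their outcomes form a total order, and its first element \emph{is} an ML decision. The error event is then itself a union of pairwise events. The count $\ell$, the lottery probability and the inequality that linearizes it all disappear.

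\subsection{Relation to Dithered and Ordered Decoding}

In~\cite[Theorems 8 and 9]{EF26}, the codewords are i.i.d.\ and ties are settled by $M$ independent dithers, uniform on $[0,1]$. Given $\XX$, $\YY$ and the dither $U$ of the true word, a competitor wins with probability $p=1-Z-W+UW$. The exact conditional error probability $1-(1-p)^{M-1}$ is bounded by $\min\{1,(M-1)p\}$, and Jensen's inequality in $U$ leads to the RCU$^*$ form~\cite[Eq.~(13)]{EF26}.

Reading the codewords in a fixed order is also a known device. It produces the factor $(M-1)/2$ in the dependence-testing bound of~\cite{PPV}, and ranking by score and then by label gives ties half weight in \"Ostman's analysis of stop-feedback codes~\cite[Proposition 5]{Ostman}. Applied to ML decoding of an RCSE with $M\ge3$, a fixed order bounds the conditional error probability of message $j$ by
\begin{align*}
\min\{1,(M-1)(1-Z-W)+(j-1)W\}.
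\end{align*}
Averaging over $j$ and applying Jensen's inequality again yields~\eqref{eq:rcus}.

The idea of settling ties by an order on the messages is thus taken from these works, and their intermediate bounds can be tighter than~\eqref{eq:rcus}. What we add is that, for~\eqref{eq:rcus} itself, an order and its reverse suffice, and the position of the true word never has to be conditioned upon. The factor $1/2$ then comes from the identity~\eqref{eq:pair}, before the truncation at $1$, and no convexity step remains.

\section{Linear Codes}\label{sec:linear}

Now let the channel be additive over a finite field: $\YY=\XX+\NN$ in $\FF_q^n$, where the noise $\NN$ has law $P_{\NN}$ and is independent of the input. For a given code and decoder, let $\bar\epsilon$ be the largest of the error probabilities of the individual messages.

Fix $1\leq k\leq n$ and $M=q^k$, and let $H$ be a uniformly drawn $n\times k$ matrix over $\FF_q$. Let $\CC_H$ be the column space of $H$, enlarged by any fixed rule to a subspace of dimension $k$ when $H$ has smaller rank. The following is~\cite[Theorem 2]{HKE13}, with this convention made explicit. The decoder is the coset-leader decoder~\cite{Slepian} used there, written in its noise-guessing form~\cite{DLM}.

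\begin{theorem}\label{thm:linear}
For a channel additive over $\FF_q$ and $1\leq k\leq n$, the codes $\CC_H$ have deterministic ML decoders such that
\begin{align}
\EE_H\left[\bar\epsilon(\CC_H)\right]\leq\rcus,
\end{align}
where $\rcus$ is evaluated for $M=q^k$ and for $\XX,\bar\XX$ independent and uniform on $\FF_q^n$. In particular, some linear code of dimension $k$ has $\bar\epsilon\leq\rcus$.
\end{theorem}

\begin{IEEEproof}
List $\FF_q^n$ once and for all in order of non-increasing $P_{\NN}$. Decode $\YY$ to the word $\xx\in\CC_H$ for which $\YY-\xx$ is listed first. This is a deterministic ML decoder. The differences $\YY-\xx$ form the coset $\NN+\CC_H$, so the decoder is correct exactly when $\NN$ is first in its coset. This event does not involve the message, and hence $\bar\epsilon(\CC_H)=\epsilon(\CC_H)$.

Let $\ww_1,\ldots,\ww_M$ enumerate $\FF_q^k$, and put $\XX_j=H\ww_j+\DD$, with $\DD$ uniform on $\FF_q^n$ and independent of $H$. These words are uniform and pairwise independent, because $\XX_j$ is uniform given $H$, and $\XX_{j'}-\XX_j=H(\ww_{j'}-\ww_j)$ is uniform for $j'\neq j$. With $M$ fixed, the success probability~\eqref{eq:ML} is unchanged when the set of codewords is translated, and cannot decrease when that set is enlarged. Thus $\epsilon(\CC_H)$ is at most the ML error probability of the codebook $\XX_1,\ldots,\XX_M$. Average over $H$ and $\DD$, and apply Theorem~\ref{thm:main}.
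\end{IEEEproof}

\begin{remark}
Some convention for rank-deficient $H$ is needed for the averaged statement. On the noiseless binary channel with $k=1$ we have $\rcus=2^{-n-1}$. But $H=0$ with probability $2^{-n}$, and the encoder $\ww\mapsto H\ww$ then has $\bar\epsilon=1$ under every deterministic decoder. Similarly, for $k>n$ there are more messages than outputs, so every deterministic decoder has $\bar\epsilon=1$.
\end{remark}

\end{document}
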